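# Every Replicable Algorithm Is a High-Confidence Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\rho$-replicable algorithm returns the same output on two independent samples with probability at least $1-\rho$. The known bounds for replicable uniformity, closeness and independence testing match, up to logarithms, the bounds for ordinary testing with failure probability $\exp(-1/\rho^2)$. Diakonikolas, Gao, Kane, Liu and Ye asked whether a generic reduction, in either direction, explains this.

We give a reduction that starts from replicability. Any $\rho$-replicable algorithm on $m$ samples, whatever it computes, yields a test of the hypothesis $p=q$ that uses $O(m)$ samples and $O(m^3/\rho)$ black-box calls. The test has type I error $\exp(-\Omega(1/\rho^2))$. It detects, with probability $3/4$, every pair $p,q$ on which the algorithm behaves differently. The same guarantee follows for goodness-of-fit, closeness, independence and invariance testing against *arbitrary* alternatives, with no symmetry assumption. For these problems we also obtain, from $O(m)$ samples, two-sided error $\exp(-\tilde\Omega(1/\rho^2))$, robustness to $\tilde\Omega(1/\rho^2)$ corrupted samples and, at constant error, pure $\tilde O(\rho^2)$-differential privacy. All of these powers of $\rho$ are optimal.

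Consequently, ordinary lower bounds lift to replicable ones. For example, replicable identity testing costs a factor $\tilde\Omega(1/\rho)$ more than identity testing for every reference distribution.

## 1 Introduction

Two laboratories that run the same test on data from the same source should reach the same conclusion. Correctness guarantees this only when the source satisfies one of the two hypotheses. Impagliazzo, Lei, Pitassi and Sorrell proposed to require it for every source.

**Definition 1.1 (Replicability [9]).** An algorithm $\mathcal A$ that takes $m$ samples from $[n]$ and a random seed $r$ is *$\rho$-replicable* if for every distribution $p$ on $[n]$,
$$\Pr[\mathcal A(T;r)\ne \mathcal A(T';r)]\le\rho,$$
where $T,T'\sim p^{\otimes m}$ and $r$ are independent.

A *testing problem* is a pair $(H_0,H_1)$ of nonempty sets of distributions on $[n]$. A *tester* accepts each $p\in H_0$ and rejects each $p\in H_1$, with probability at least $2/3$ unless another error is specified.

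Any tester can be made replicable at a cost of about $\rho^{-2}$ in samples. Liu and Ye [12] discovered that this can be beaten: replicable uniformity testing at distance $\varepsilon$ takes only $\tilde O(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ samples. They proved a nearly matching lower bound for testers that ignore the labels of the domain.

Two later works removed this restriction and also treated closeness testing. Aamand et al. [1] symmetrize the tester, which requires the problem itself to be symmetric. Diakonikolas et al. [4] bound the mixing time of a random walk built from the particular hard instance. Neither method applies to a general alternative.

### 1.1 Relationship with High-Probability Testing

Uniformity testing with failure probability $\delta$ takes $\Theta\big((\sqrt{n\log(1/\delta)}+\log(1/\delta))/\varepsilon^2\big)$ samples [6]. Setting $\log(1/\delta)=1/\rho^2$ gives the bound of Liu and Ye. The authors of [4] observed that the same substitution turns the high-probability bounds for closeness and independence [5] into their own replicable upper bounds. They asked whether there is a generic reduction from high-probability testers to replicable ones, or in the other direction.

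This paper concerns the second direction. Definition 1.1 permits arbitrary behavior on a $\rho$ fraction of samples. The standard way to reach error $\exp(-1/\rho^2)$ is therefore a majority vote over about $\rho^{-2}/\log(1/\rho)$ independent runs. We show that, for a large class of problems, the samples of a constant number of runs suffice for the type I error. A logarithmic number suffices for both errors.

### 1.2 Our Results

Throughout, $c,C,\rho_0>0$ are absolute constants. Say that an algorithm $\mathcal A$ *separates* $p$ and $q$ if
$$\Pr[\mathcal A(T;r)\neq\mathcal A(T';r)]\ge 1/3$$
for independent $T\sim p^{\otimes m}$, $T'\sim q^{\otimes m}$ and $r$. This holds whenever the two output distributions are at total variation distance at least $1/3$.

**Theorem 1.2 (Replicability gives a two-sample test).** *Let $\rho\le\rho_0$, and let $\mathcal A$ be a $\rho$-replicable algorithm on $m$ samples with any output space. Algorithm 1 draws at most $15m$ samples from each of two unknown distributions $p,q$ and makes $O(m^3/\rho)$ calls to $\mathcal A$.*

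1. *If $p=q$, it rejects with probability at most $\exp(-c/\rho^2)$.*
2. *If $\mathcal A$ separates $p$ and $q$, it rejects with probability at least $3/4$.*

The reduction does not know what $\mathcal A$ computes, and no bound depends on $n$. To use it for a testing problem, we manufacture the second sample from the first.

**Definition 1.3 (Simulable problems).** A problem $(H_0,H_1)$ is *$k$-simulable* if there is a randomized map $\Pi:[n]^k\to[n]$ with the following property. Write $p^\circ$ for the law of $\Pi(X)$ when $X\sim p^{\otimes k}$. Then $p^\circ=p$ for all $p\in H_0$, and $p^\circ\in H_0$ for all $p\in H_1$.

In the following examples, $H_1$ may be defined by any distance and any structural promise.

- *Goodness of fit*, $H_0=\{q\}$: output a sample from $q$.
- *Independence*: map $(x_1,y_1),(x_2,y_2)$ to $(x_1,y_2)$.
- *Closeness*: view the input as a product distribution on pairs, and map $(x_1,y_1),(x_2,y_2)$ to $(x_1,x_2)$. A replicable closeness tester that reads the two coordinates from disjoint samples is replicable for all distributions on pairs.
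- *Invariance under a finite group*: apply a uniformly random group element.
- *A prescribed conditional law of $y$ given $x$*, as in calibration testing: resample $y$.

In each case $k\le2$.

**Theorem 1.4 (Replicable testers give high-probability testers).** *Let $\rho\le\rho_0$. Suppose that a $k$-simulable problem has a $\rho$-replicable tester with $m$ samples.*

1. *There is a tester with $15(k+1)m$ samples, type I error at most $\exp(-c/\rho^2)$ and type II error at most $1/4$. It makes $O(m^3/\rho)$ calls to the given tester.*
2. *Let $\ell=c/(\rho^2\log(nm))$. For every $\xi\in(0,1]$ there is a pure $\xi$-differentially private tester with $30(k+1)m$ samples and both errors at most $2e^{-\xi\ell}$. This holds even if an adversary inspects the samples and replaces up to $\ell$ of them.*
3. *There is a tester with $O(km\log(nm))$ samples and both errors at most $\exp(-1/\rho^2)$.*

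For comparison, the reduction from replicability to privacy of Bun et al. [2] applies to general tasks, but multiplies the sample size by at least $1/\xi$. Part 2 has constant overhead down to $\xi=\tilde O(\rho^2)$.

**Remark 1.5.** These powers of $\rho$ cannot be improved. A fair coin can be replicably told from a coin of bias $3/4$ with $O(\rho^{-2})$ samples [1]. At this sample size the two hypotheses have relative entropy $O(\rho^{-2})$, so a test of power $3/4$ has type I error at least $\exp(-O(\rho^{-2}))$. Changing $O(\rho^{-2})$ points replaces the whole sample, which limits robustness and privacy in the same way.

Read in reverse, Theorem 1.4 is a lower bound method. Its input is the divergence bound that ordinary lower bound proofs already compute.

**Theorem 1.6 (Lifting lower bounds).** *Let $\rho\le\rho_0$. Suppose that a $k$-simulable problem has a $\rho$-replicable tester with $m$ samples, and let $M=15(k+1)m$. Then all priors $\pi_0$ on $H_0$ and $\pi_1$ on $H_1$ satisfy*
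$$\mathrm{KL}\big(\mathbb E_{q\sim\pi_1}q^{\otimes M}\,\big\|\,\mathbb E_{p\sim\pi_0}p^{\otimes M}\big)\ge c/\rho^2 .$$

Any problem becomes simulable when $H_0$ is restricted to a single point. Hence every point-versus-mixture bound on relative entropy lifts, for any property.

Section 4 gives applications, including the $\tilde\Omega(1/\rho)$ overhead for every reference distribution. For problems that are not simulable, it also gives a symmetry-free form of the chain argument of [1, 12]. We show that this form is complete for every testing problem, up to a factor $O(\log(1/\rho))$ in samples and a constant factor in $\rho$ (Theorem 4.4).

### 1.3 Limitations, Discussion, and Future Work

Theorem 1.2 holds for all replicable algorithms, but Theorems 1.4 and 1.6 use simulability, and we do not claim them without it. We do not address the reduction from high-probability testers to replicable ones. Sample sizes are worst-case rather than expected, and constants are not optimized.

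Parts 2 and 3 of Theorem 1.4 are information-theoretic and lose a factor $\log(nm)$. It would be interesting to determine the true dependence on $n$, and whether both errors can be reduced in polynomial time.

### 1.4 Technical Overview

**A sharp transition.** As in [9, 12], we fix the seed and move the input along a path. We use the mixtures $\cos^2\theta\cdot p+\sin^2\theta\cdot q$. Choose $J=\Theta(1/\rho)$ equally spaced angles. For most seeds, the output of $\mathcal A$ is almost deterministic at all of them. If $\mathcal A$ separates $p$ and $q$, some event therefore jumps from probability near $0$ to near $1$ between two consecutive angles.

**From a transition to a witness.** Pair the samples as $(u_i,v_i)\sim p\otimes q$. The mixture can be simulated by choosing one element of each pair. The slope in $\theta$ is a sum of $m$ signed influences, and their squares sum to at most $1$. A slope of order $J$ therefore looks like a deviation of $J$ standard deviations.

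Swapping $u_i$ and $v_i$ negates the $i$-th influence, and when $p=q$ this swap preserves the law of the data. However, it also changes the other influences. We remove this dependence by fixing $m-1$ pairs as a context and measuring the influence of $m$ further pairs, each inserted alone. When $p=q$, the resulting signs are independent and fair, so such a deviation has probability $e^{-\Omega(J^2)}$.

**Why symmetry is unnecessary.** The obstacle in [12] is that the location of the transition depends on the input. A test with type I error $e^{-\Omega(J^2)}$ can afford to try all $J$ locations.

**Reducing the other error.** We consider the probability $\psi$ that the test rejects a random half of the data, after about one point has been replaced by noise. Under the null, $\psi$ is tiny by Markov's inequality. Under the alternative, we condition on any event of probability $e^{-\ell}$. We show that the subsampling can be steered, at an entropy cost of $O(\ell\log(nm))$, to produce an exactly i.i.d. sample. So $\psi$ cannot be tiny throughout that event.

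## 2 Preliminaries

Logarithms are natural and $n\ge2$. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and recall that $H^2(P,Q)\le \mathrm{KL}(P\|Q)$. Both quantities satisfy the data processing inequality. In particular, if a randomized test rejects with probability $\alpha$ under $P$ and $\beta$ under $Q$, then
$$\mathrm{KL}(P\|Q)\ge\alpha\log(1/\beta)-\log 2. \tag{1}$$

A distribution $w$ on $[n]^2$ is *swap-invariant* if $w(u,v)=w(v,u)$ for all $u,v$. An algorithm is *pure $\xi$-differentially private* if changing one sample changes each output probability by a factor of at most $e^\xi$. If changing one sample changes a statistic by at most $\Lambda$, then adding Laplace noise of scale $\Lambda/\xi$ makes it $\xi$-differentially private [7].

## 3 From Replicable Algorithms to High-Probability Tests

**Algorithm Overview.** Set $J=\lfloor 10^{-4}/\rho\rfloor-1$ and $\theta_j=j\pi/(2J)$ for $0\le j\le J$. We take $\rho_0$ small enough that $J\ge15$.

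A *$\theta$-hybrid* of a list of pairs $(u_i,v_i)$ independently takes $v_i$ with probability $\sin^2\theta$ and $u_i$ otherwise. If the pairs are i.i.d. from $p\otimes q$, the hybrid is i.i.d. from
$$p_\theta=\cos^2\theta\cdot p+\sin^2\theta\cdot q .$$
We write $x^{i\leftarrow z}$ for the list $x$ with $z$ placed in position $i$.

The subroutine below looks for a transition of a function $G:[n]^m\to\{0,1\}$ between $\theta_{j-1}$ and $\theta_j$.

> **Subroutine** $\mathrm{Slope}(G,j)$. *Input:* $2m-1$ pairs.
>
> Run $200m$ trials on the same input, with independent randomness. In each trial:
>
> 1. Draw $\theta\in[\theta_{j-1},\theta_j]$, $i\in[m]$ and an ordering of the pairs, all uniformly.
> 2. Put the first $m-1$ pairs (the *context*) in the positions $[m]\setminus\{i\}$. Call the remaining pairs $(u_1,v_1),\dots,(u_m,v_m)$ the *probes*.
> 3. Draw $m$ independent $\theta$-hybrids $x_1,\dots,x_m$ of the context. For each probe $b$, set
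> $$D_b=\frac{\sin2\theta}{m}\sum_{s=1}^m\Big(G(x_s^{i\leftarrow v_b})-G(x_s^{i\leftarrow u_b})\Big).$$
> 4. Record $S=\sum_bD_b$ and $V=\sum_bD_b^2$.
>
> Let $\bar S,\bar V$ be the averages over the trials. **Fire** if $\bar S\ge J/4$ and $\bar V\le3$.

> **Algorithm 1.** *Input:* i.i.d. pairs from $p\otimes q$.
>
> Run five rounds with fresh pairs and fresh randomness. In each round:
>
> 1. Draw a seed $r$. Let $o=\mathcal A(T;r)$, where $T$ consists of the first coordinates of $m$ pairs.
> 2. Define $G(x)=\mathbf 1[\mathcal A(x;r)\ne o]$.
> 3. Draw $2m-1$ further pairs, and run $\mathrm{Slope}(G,j)$ on them for $j=1,\dots,J$.
>
> **Reject** if any call fires. Otherwise **accept**.

### 3.1 Proof of Theorem 1.2

The bounds on samples and calls are immediate. We first record the Margulis–Russo formula and Bessel's inequality (see [16]) in our notation. Related trigonometric interpolations appear in the Maurey–Pisier argument and its discrete form [11].

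**Lemma 3.1.** *Fix a list $y$ of $m$ pairs $(u_i,v_i)$, and let $X$ be a $\theta$-hybrid of $y$. Put*
$$g_y(\theta)=\mathbb E\,G(X),\qquad I_i(y,\theta)=\sin2\theta\cdot\mathbb E\big[G(X^{i\leftarrow v_i})-G(X^{i\leftarrow u_i})\big].$$
*Then $g_y'(\theta)=\sum_iI_i(y,\theta)$ and $\sum_iI_i(y,\theta)^2\le1$.*

*Proof.* Let $t=\sin^2\theta$. The expectation of $G(X)$ is multilinear in the $m$ selection probabilities, and $dt/d\theta=\sin2\theta$. This gives the first claim.

The second claim is trivial for $t\in\{0,1\}$. Otherwise, let $\chi_i$ indicate that the second element of pair $i$ is selected. The variables $\beta_i=(\chi_i-t)/\sqrt{t(1-t)}$ are centered and orthonormal. Since $\sin2\theta=2\sqrt{t(1-t)}$, we have $\mathbb E[G(X)\beta_i]=I_i/2$. Bessel's inequality gives $\sum_iI_i^2/4\le\mathrm{Var}\,G(X)\le1/4$. ∎

The next lemma uses the self-normalized bound for symmetric variables [3, 8]. Evaluating a learned witness on held-out data and averaging over splits are familiar from [14] and [18], respectively.

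**Lemma 3.2 (Level).** *If the input pairs are i.i.d. from a swap-invariant distribution, then for all $G$ and $j$, the call $\mathrm{Slope}(G,j)$ fires with probability at most $e^{-J^2/96}$.*

*Proof.* Consider one trial. Condition on its internal randomness, on its context, and on the probes as unordered pairs. The orientations of the probes are then independent and uniform. The value $D_b$ depends only on probe $b$, and changes sign when that probe is swapped. Since $\cosh z\le e^{z^2/2}$, every real $\lambda$ satisfies
$$\mathbb E\exp(\lambda S-\lambda^2V/2)\le1 .$$

The trials are dependent, but convexity of the exponential still gives $\mathbb E\exp(\lambda\bar S-\lambda^2\bar V/2)\le1$. Take $\lambda=J/12$. If the call fires, the exponent is at least $J^2/48-J^2/96=J^2/96$. Markov's inequality finishes the proof. ∎

**Lemma 3.3 (Power).** *Suppose that $\mathbb E\,G\le0.01$ under $p_{\theta_{j-1}}^{\otimes m}$ and $\mathbb E\,G\ge0.99$ under $p_{\theta_j}^{\otimes m}$. If the input pairs are i.i.d. from $p\otimes q$, then $\mathrm{Slope}(G,j)$ fires with probability at least $0.94$.*

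*Proof.* Fix the input. Let $y$ be a uniformly random ordered list of $m$ input pairs, chosen without replacement, and put
$$\Gamma=\mathbb E_y\big[g_y(\theta_j)-g_y(\theta_{j-1})\big].$$

In a trial, the context with probe $b$ inserted at position $i$ is distributed as $y$ and is independent of $(i,\theta)$. Given $\theta$, $i$ and the ordering, $D_b$ is an average of $m$ independent terms in $[-1,1]$, each with mean $I_i(y,\theta)$. Lemma 3.1 therefore gives
$$\mathbb E S=\mathbb E_{y,\theta}\,g_y'(\theta)=\frac{2J}{\pi}\Gamma,\qquad \mathbb E V\le\mathbb E_{y,\theta}\sum_iI_i(y,\theta)^2+m\cdot\frac1m\le2 .$$
Also $S^2\le mV$ and $V^2\le mV$, so both variances are at most $2m$. For a fixed input the trials are independent. By Chebyshev's inequality, with probability at least $0.98$, both $\bar S$ and $\bar V$ are within $1$ of their means.

Now let the input be random. Then $\Gamma\le1$ and $\mathbb E\Gamma\ge0.98$, so $\Gamma\ge1/2$ with probability at least $0.96$. When both events occur, $\bar S\ge J/\pi-1\ge J/4$ and $\bar V\le3$. ∎

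We can now analyze Algorithm 1. In each round, $G$ is independent of the pairs passed to the subroutine. By Lemma 3.2, if the pairs come from *any* swap-invariant distribution, then
$$\Pr[\text{Algorithm 1 rejects}]\le5Je^{-J^2/96}\le e^{-L},\qquad L:=c_0/\rho^2, \tag{2}$$
for an absolute constant $c_0>0$ and small enough $\rho_0$. This proves part 1.

For part 2, call a seed $r$ *stable* if for each $0\le j\le J$ there is an output $o_j$ that $\mathcal A(\cdot\,;r)$ returns with probability at least $0.99$ under $p_{\theta_j}$. If no such output exists for some $j$, then two runs with seed $r$ under $p_{\theta_j}$ disagree with probability at least $0.01$. By replicability, $r$ is unstable with probability at most $100\rho(J+1)\le0.01$.

For the analysis, let $o'=\mathcal A(T';r)$ for an independent $T'\sim q^{\otimes m}$. By separation, $o\ne o'$ with probability at least $1/3$. Hence, with probability at least $1/3-0.03>0.3$, the seed is stable and
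$$o=o_0\neq o_J=o'.$$
In that case, the first $j$ with $o_j\ne o_0$ satisfies the hypothesis of Lemma 3.3. So each round fires with probability at least $0.3\cdot0.94>0.28$. Some round fires with probability at least $1-0.72^5>3/4$. ∎

### 3.2 Proof of Theorem 1.4

**Part 1.** From $k+1$ samples of $p$, form a pair $(u,v)$ by applying $\Pi$ to the first $k$ and letting $v$ be the last. Its law is $w=p^\circ\otimes p$. Run Algorithm 1 on $N=15m$ such pairs.

If $p\in H_0$, then $w$ is swap-invariant. If $p\in H_1$, the given tester accepts $p^\circ$ and rejects $p$, each with probability at least $2/3$, so it separates them. Theorem 1.2 now applies.

**Part 2.** Let $\Omega=[n]^2$ and $\Lambda=\log(N|\Omega|)=O(\log(nm))$. A *noisy half* of $y\in\Omega^{2N}$ is a list of $N$ independent entries, generated as follows. With probability $1/N$, entry $i$ is uniform on $\Omega$. Otherwise it is $y_{2i-1}$ or $y_{2i}$, with equal probability.

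Let $\varphi:\Omega^N\to[0,1]$ be the rejection probability of Algorithm 1. Define
$$\psi(y)=\mathbb E\,\varphi(\text{noisy half of }y),\qquad Z(y)=-\log\psi(y).$$
The noisy half has full support and $\varphi\not\equiv0$, so $Z$ is finite. The following lemma is proved in Appendix A.

**Lemma 3.4 (Blowing up by subsampling).** *There is an absolute constant $C_0\ge2$ with the following property. If $\mathbb E_{w^{\otimes N}}\varphi\ge3/4$, then for every $\ell\ge1$,*
$$\Pr_{Y\sim w^{\otimes2N}}[Z(Y)>C_0\ell\Lambda]\le e^{-\ell}.$$

Choose the constant in the definition of $\ell$ so that $C_0\ell\Lambda\le L/8$. We may assume $\ell\ge1$, since otherwise a fair coin meets the claimed error. The tester forms $2N$ pairs $Y$ and rejects if
$$Z(Y)+\mathrm{Laplace}(\Lambda/\xi)\le 5L/16 .$$

Fix the randomness of $\Pi$. Changing one sample changes one pair, and hence the law of one entry of the noisy half. All probabilities of that entry lie in $[e^{-\Lambda},1]$, so $Z$ changes by at most $\Lambda$. This proves privacy. It also shows that $\ell$ corruptions move $Z$ by at most $\ell\Lambda\le L/16$.

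If $p\in H_0$, the noisy half of the clean data is i.i.d. from a mixture of $w$ and the uniform distribution on $\Omega$. This mixture is swap-invariant, so $\mathbb E\psi(Y)\le e^{-L}$ by (2). Thus $Z(Y)\ge L/2$ except with probability $e^{-L/2}\le e^{-\ell}$. If $p\in H_1$, Lemma 3.4 gives $Z(Y)\le L/8$ except with probability $e^{-\ell}$.

In both cases the corrupted statistic lies on the correct side of $5L/16$, with margin at least $L/8\ge\ell\Lambda$. The Laplace noise crosses this margin with probability at most $e^{-\xi\ell}$. The total error is at most $2e^{-\xi\ell}$.

**Part 3.** If $\ell\ge3$, take the majority of $R$ independent runs of the tester from part 2 with $\xi=1$. Its error is at most $(8e^{-\ell})^{R/2}=e^{-\Omega(\ell R)}$, so $R=O(\log(nm))$ suffices. If $\ell<3$, then $1/\rho^2=O(\log(nm))$, and we take the majority of $O(1/\rho^2)$ runs of the original tester. ∎

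## 4 Lower Bounds for Replicable Testing

*Proof of Theorem 1.6.* The tester of Theorem 1.4(1) rejects the first mixture with probability at least $3/4$ and the second with probability at most $e^{-L}$. By (1), the divergence is at least $3L/4-\log2$. This is at least $L/2$ when $\rho_0$ is small enough. ∎

Many lower bounds in distribution testing perturb one distribution with independent random signs, following Ingster [10] and Paninski [17]. Every such bound gains a factor $1/\rho$.

**Corollary 4.1 (Random signs).** *Let $(H_0,H_1)$ be any testing problem, let $p\in H_0$, and let $\rho\le\rho_0$. Let $f_1,\dots,f_d$ be centered and pairwise orthogonal in $L^2(p)$. Suppose that $q_\sigma=(1+\sum_j\sigma_jf_j)\,p$ is a distribution for every $\sigma\in\{\pm1\}^d$, and lies in $H_1$ for at least half of them. Then every $\rho$-replicable tester needs $\Omega(m_*/\rho)$ samples, where*
$$m_*=\Big(\sum_j\|f_j\|_{L^2(p)}^4\Big)^{-1/2}.$$

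*Proof.* The problem $(\{p\},H_1)$ is $1$-simulable. Let $M=30m$. Let $P=p^{\otimes M}$ and $Q=\mathbb E_\sigma q_\sigma^{\otimes M}$. Then
$$\mathbb E_P\Big(\frac QP\Big)^2=\mathbb E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j'\|f_j\|^2\Big)^M\le\prod_j\cosh\big(M\|f_j\|^2\big)\le e^{M^2/(2m_*^2)}.$$
Conditioning on $q_\sigma\in H_1$ gives a mixture $Q'\le2Q$. By Jensen's inequality, $\mathrm{KL}(Q'\|P)\le\log4+M^2/(2m_*^2)$. Now apply Theorem 1.6. ∎

For uniformity testing with $n$ even and $\varepsilon\le1/2$, take $f_j=2\varepsilon(\mathbf 1_{\{2j\}}-\mathbf 1_{\{2j-1\}})$. This gives $\Omega(\sqrt n/(\varepsilon^2\rho))$, which recovers the main term of [1, 4, 12] against all testers and without logarithmic losses.

High-probability lower bounds lift as well. Suppose that an $O(1)$-simulable problem needs $M$ samples to reach error $\exp(-1/\rho^2)$. By Theorem 1.4(3), every $\rho$-replicable tester for it needs
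$$\Omega\big(M/\log(nM)\big) \tag{3}$$
samples. Below, $\tilde\Omega$ hides this single logarithm.

Let $m(q,\varepsilon,\delta)$ be the sample complexity of testing $p=q$ against $d_{TV}(p,q)>\varepsilon$ with error $\delta$. Put $s=\min\{1/2,\,1-\max_iq_i\}$. Zhang [19, Corollary 2] proved that for every $q$, every $\varepsilon<1/2$ and every $\delta\le1/3$,
$$m(q,\varepsilon,\delta)=\Theta\Big(\frac{\log(1/\delta)}{\varepsilon}+\inf_{0<z<\varepsilon}\max\Big\{\sqrt{\log(1/\delta)}\;m(q,\varepsilon-z,\tfrac13),\ \frac{s\log(1/\delta)}{z^2}\Big\}\Big).$$
Combining this with (3) gives a bound for each individual reference, including those with no symmetry.

**Corollary 4.2 (Every reference distribution).** *Let $q$ have full support on $[n]$, let $\varepsilon<1/2$, and let $\rho\le\rho_0$. Every $\rho$-replicable tester of identity to $q$ at distance $\varepsilon$ needs*
$$\tilde\Omega\Big(\frac1{\varepsilon\rho^2}+\inf_{0<z<\varepsilon}\max\Big\{\frac{m(q,\varepsilon-z,1/3)}{\rho},\ \frac{s}{z^2\rho^2}\Big\}\Big)$$
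*samples. In particular, it needs $\tilde\Omega(m(q,\varepsilon,1/3)/\rho)$ samples.*

In the same way, applying (3) to the independence lower bound of [5, Theorem 1.3] shows that the replicable independence tester of [4] is optimal up to logarithmic factors.

**Problems that are not simulable.** The lower bounds of [1, 12] connect $H_0$ to $H_1$ by a chain of priors in which neighbors are hard to distinguish. The following version needs no symmetry. Call a law $\nu$ on $[n]^m$ *plausible* for $p$ if $\nu\le4p^{\otimes m}$ pointwise.

**Definition 4.3 (Chains).** An *$(m,J)$-chain* is a sequence of finitely supported priors $\pi_0,\dots,\pi_J$, with $\pi_0$ supported on $H_0$ and $\pi_J$ on $H_1$, that satisfies the following. For every $j\in[J]$ there are laws $\nu_p,\nu_p'$, plausible for $p$, such that
$$\mathbb E_{p\sim\pi_{j-1}}\nu_p=\mathbb E_{p\sim\pi_j}\nu'_p .$$

**Theorem 4.4 (Chains are complete).** *Let $H_0,H_1$ be closed, and let $J\ge3$.*

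1. *If an $(m,J)$-chain exists, then no tester with $m$ samples is $\rho$-replicable for $\rho<1/(24J)$.*
2. *If none exists, then there is a $(3/J)$-replicable tester with $O(m\log J)$ samples.*

Closedness loses no generality, because acceptance probabilities are continuous in $p$. The theorem is an analogue for replicability of Le Cam's minimax theorem for testing [20]. It is proved in Appendix B.

## A Omitted Proofs for the Reduction

We prove Lemma 3.4. The argument follows the sequential coupling in Marton's proof of the blowing-up lemma [15], and the conclusion resembles reverse hypercontractivity as used in [13]. The difference is that our tester does not know $w$ and cannot resample from it. It can only choose among points that it already has, or add uniform noise.

Let $K(\cdot\mid y,y')$ be the law of one entry of the noisy half, given its two candidates $y,y'\in\Omega$.

**Claim A.1.** *Let $\mu$ be a distribution on $\Omega^2$, and let $\kappa=\mathrm{KL}(\mu\|w\otimes w)$. There is a kernel $K_\mu(\cdot\mid y,y')$ whose output has law exactly $w$ when $(y,y')\sim\mu$, and which satisfies*
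$$\mathbb E_\mu\,\mathrm{KL}\big(K_\mu(\cdot\mid y,y')\,\|\,K(\cdot\mid y,y')\big)\le C\kappa\Lambda+2/N .$$

*Proof.* Our kernel will be symmetric in $(y,y')$, as $K$ is. Symmetrizing $\mu$ does not increase $\kappa$, so we may assume that $\mu$ is symmetric.

Let $a$ be the marginal of $\mu$, and let $h=(\sqrt a-\sqrt w)^2$. Then $\sum h\le H^2(\mu,w\otimes w)\le\kappa$. Let $f$ be $w/a-1$ clipped to $[-1/2,1/2]$, with $f=0$ where $a=0$. Pointwise,
$$(a+w)f^2=O(h),\qquad |a(1+f)-w|=O(h). \tag{4}$$
Indeed, if $w/a\in[1/2,3/2]$, the first expression is $O((w-a)^2/a)=O(h)$ and the second vanishes. Otherwise $a+w=O(h)$, and both expressions are $O(a+w)$.

*Biased selection.* Let $\Delta=f(y)-f(y')\in[-1,1]$. Select $y$ with probability $(1+\Delta)/2$, and $y'$ otherwise. By symmetry of $\mu$, the selected point has law
$$a'(z)=a(z)(1+f(z))-\sum_{y'}\mu(z,y')f(y').$$
Therefore
$$\|a'-w\|_1\le\sum|a(1+f)-w|+\sum_{z,y'}|\mu(z,y')-w(z)w(y')|\,|f(y')|+|\mathbb E_wf| .$$

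The first term is $O(\kappa)$ by (4). By Cauchy–Schwarz and (4), the second is at most
$$H(\mu,w\otimes w)\Big(2\sum(a+w)f^2\Big)^{1/2}=O(\kappa).$$
For the third term, $|\mathbb E_af|=|\sum(a(1+f)-w)|=O(\kappa)$. The same use of Cauchy–Schwarz gives $|\mathbb E_wf-\mathbb E_af|=O(\kappa)$. Hence $\|a'-w\|_1=O(\kappa)$.

*Correction.* Discard the selected point $z$ with probability $(1-w(z)/a'(z))_+$. If it is discarded, output a draw from the distribution proportional to $(w-a')_+$. This defines $K_\mu$, and its output has law $w$. Let $e=e(y,y')$ be the probability of discarding. Then $\mathbb E_\mu e=\|a'-w\|_1/2=O(\kappa)$.

*Cost.* Fix $(y,y')$. Let $s_1\le(1+\Delta)/2$ and $s_2\le(1-\Delta)/2$ be the probabilities of selecting and keeping the first and the second candidate. Then $|s_1-s_2-\Delta|\le e$.

View both kernels as laws on the actions "keep the first", "keep the second" and "output the new point $z$". Under $K$, each action of the last kind has probability $\exp(-\Lambda)$. By data processing,
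$$\mathrm{KL}(K_\mu\|K)\le s_1\log(2s_1)+s_2\log(2s_2)+\log\frac1{1-1/N}+e\Lambda .$$
Since $\log(2s_1)\le\Delta$ and $\log(2s_2)\le-\Delta$, the first two terms sum to at most $\Delta(s_1-s_2)\le\Delta^2+e$. The third is at most $2/N$. Finally, $\mathbb E_\mu\Delta^2\le4\mathbb E_af^2=O(\kappa)$ and $\Lambda\ge1$. ∎

*Proof of Lemma 3.4.* Let $E\subseteq\Omega^{2N}$ have probability greater than $e^{-\ell}$ under $w^{\otimes2N}$. Let $Q$ be $w^{\otimes2N}$ conditioned on $E$, and draw $Y\sim Q$. Split $Y$ into the $N$ couples $(Y_{2i-1},Y_{2i})$.

Let $\mu_i$ be the conditional law of couple $i$ given the earlier couples, and let $\kappa_i=\mathrm{KL}(\mu_i\|w\otimes w)$. By the chain rule,
$$\sum_i\mathbb E\kappa_i=\mathrm{KL}(Q\|w^{\otimes2N})\le\ell .$$

Given $Y$, draw $X_i\sim K_{\mu_i}(\cdot\mid Y_{2i-1},Y_{2i})$ independently for each $i$. The variables $X_1,\dots,X_{i-1}$ depend only on the earlier couples and on independent coins. So, conditioned on them and on the earlier couples, couple $i$ still has law $\mu_i$, and $X_i$ has law $w$. Thus $X\sim w^{\otimes N}$ and $\mathbb E\varphi(X)\ge3/4$.

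Let $\tilde X$ be a noisy half of $Y$, so that $\mathbb E\varphi(\tilde X)=\mathbb E_Q\psi$. Given $Y$, both $X$ and $\tilde X$ have product laws. By Claim A.1, the relative entropy of the law of $(Y,X)$ with respect to that of $(Y,\tilde X)$ is at most $C\ell\Lambda+2$. Inequality (1) gives
$$\tfrac34\log\frac1{\mathbb E_Q\psi}\le C\ell\Lambda+2+\log2 .$$

Since $\ell\Lambda\ge1$, we obtain $\mathbb E_Q\psi\ge e^{-C_0\ell\Lambda}$ for an absolute constant $C_0\ge2$. Therefore $E$ cannot be the event $\{Z>C_0\ell\Lambda\}$, and that event has probability at most $e^{-\ell}$. ∎

## B Omitted Proofs for the Lower Bounds

*Proof of Theorem 4.4, part 1.* Take a $\rho$-replicable tester with $m$ samples. Let $\tau(x)$ be the probability over the seed that it rejects $x$, and let $F(p)=\mathbb E_{p^{\otimes m}}\tau$. For independent $T,T'\sim p^{\otimes m}$,
$$\mathbb E|\tau(T)-F(p)|\le\mathbb E|\tau(T)-\tau(T')|\le\rho .$$
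So $|\mathbb E_\nu\tau-F(p)|\le4\rho$ whenever $\nu$ is plausible for $p$. Along a chain, this gives $|\mathbb E_{\pi_j}F-\mathbb E_{\pi_{j-1}}F|\le8\rho$. Since $F\le1/3$ on $H_0$ and $F\ge2/3$ on $H_1$, we conclude that $8J\rho\ge1/3$. ∎

*Proof of Theorem 4.4, part 2.* For $b\in\{0,1\}$, let $\mathcal K_b$ be the convex hull of the laws that are plausible for some $p\in H_b$. Let $\mathcal R$ be the convex hull of the pairs of laws that are both plausible for one and the same distribution. These sets are compact and finite-dimensional.

Write a point of $\mathcal K_0\times\mathcal R^{J-1}\times\mathcal K_1$ as
$$\big(\mu_1,\ (\mu_1',\mu_2),\ \dots,\ (\mu_{J-1}',\mu_J),\ \mu_J'\big).$$
A point with $\mu_j=\mu_j'$ for all $j$ gives a chain, because the laws plausible for a given $p$ form a convex set. So this compact convex set misses the subspace $\{\mu_j=\mu'_j\text{ for all }j\}$. By separation, there are functions $f_1,\dots,f_J:[n]^m\to\mathbb R$ such that
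$$\sum_j\big(\mathbb E_{\mu_j}f_j-\mathbb E_{\mu'_j}f_j\big)<0$$
on the whole set.

Let $\mathrm{lo}_j(p)$ and $\mathrm{hi}_j(p)$ be the minimum and maximum of $\mathbb E_\nu f_j$ over laws $\nu$ plausible for $p$. Maximizing over each factor separately gives
$$\max_{p\in H_0}\mathrm{hi}_1(p)+\sum_{j<J}\max_p\big(\mathrm{hi}_{j+1}(p)-\mathrm{lo}_j(p)\big)+\max_{p\in H_1}\big(-\mathrm{lo}_J(p)\big)<0 .$$
Adding a constant to $f_j$ moves that amount between two consecutive terms. We may therefore assume that each of the $J+1$ terms is negative.

For every $p$, the intervals $[\mathrm{lo}_j(p),\mathrm{hi}_j(p)]$ are then disjoint and decreasing in $j$, so at most one of them contains $0$. All of them are negative if $p\in H_0$, and all are positive if $p\in H_1$.

If $\mathrm{hi}_j(p)<0$, then $f_j\ge0$ with probability less than $1/4$ under $p^{\otimes m}$. Otherwise, conditioning on this event would give a plausible law with $\mathbb E f_j\ge0$. In the same way, if $\mathrm{lo}_j(p)>0$, then $f_j\le0$ with probability less than $1/4$.

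The tester uses its seed to choose $j\in[J]$ uniformly. It evaluates $f_j$ on $O(\log J)$ independent batches of $m$ samples, and rejects if most values are positive. Unless the $j$-th interval contains $0$, the answer agrees with the sign of that interval except with probability $1/J$. So the tester is correct, and two runs disagree with probability at most $1/J+2/J=3/J$. ∎
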